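\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sub-Gaussian Risk Bounds from Stochastic Gradient Descent,\\
and the Memory They Require (for Least Squares)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For least squares, tail-averaged stochastic gradient descent (SGD) attains the
minimax rate in expectation, up to a factor that measures mis-specification.
Under the same moment assumptions, this work gives a single pass method, built
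from averaged SGD, that attains the optimal rate with probability $1-\delta$.
Its deviations are of Gaussian order even when the data are heavy tailed, its
leading term has no mis-specification factor, and its bias decays geometrically.
The method can be run while storing $O(d+\log^2(1/\delta))$ numbers. Conversely,
every single pass algorithm with such a guarantee needs
$\Omega(\min\{d,\log(1/\delta)\}^2)$ bits.
\end{abstract}

\section{Introduction}

Averaging makes stochastic gradient descent asymptotically
efficient~\cite{Ruppert,PJ}. For least squares, Jain, Kakade, Kidambi,
Netrapalli, Pillutla and Sidford~\cite{Jain17} proved a finite sample version of
this fact that needs only moment assumptions and allows a mis-specified model.
Their bound holds in expectation, and at large stepsizes it loses a
mis-specification factor that can equal the dimension. Variance
reduction~\cite{Frostig,ROOT,JP26}, momentum~\cite{CDF26} and finer analyses of
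tail averaging~\cite{Jain18,ZLG26} refine this picture. However, the known
streaming guarantees that hold with high probability under moment assumptions
alone~\cite{Tsai,Das} fall short of what is possible when the whole sample is
stored~\cite{LM19,LM20,EME}.

This work closes that gap for least squares, and determines how much memory is
needed to do so.

{\bf SGD for least squares.}
A stream of $n$ i.i.d.\ pairs $(x_t,y_t)\in\R^d\times\R$ is read once. The aim is
to minimize
\[
L(w)=\tfrac12\,\E[(y-w\cdot x)^2],
\]
whose minimizer is called $w^*$. From a starting point $w_0$, SGD with stepsize
$\gamma$ computes $w_t=w_{t-1}-\gamma(w_{t-1}\cdot x_t-y_t)x_t$.

{\bf Notation.}
For $A\succ0$, write $\|u\|_A^2=u^\top Au$ for vectors and
$\|M\|_A=\|A^{-1/2}MA^{-1/2}\|$ for symmetric matrices. The letter $C$ denotes
universal constants, which may change from line to line, and $f\lesssim g$ means
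$f\le Cg$. The failure probability is $\delta\in(0,1/3]$, and
\[
\ell:=\log(1/\delta).
\]

{\bf The statistically optimal rate.}
Let
\[
H:=\E[xx^\top],\qquad \Sigma:=\E[(y-w^*\cdot x)^2xx^\top],\qquad
V:=\Tr(H^{-1}\Sigma),\qquad \nu:=\|\Sigma\|_H .
\]
As $n\to\infty$, $n$ times the excess risk of the empirical risk minimizer (the
MLE) converges in law to $\frac12\|g\|^2$, where
$g\sim\cN(0,H^{-1/2}\Sigma H^{-1/2})$. This limit has mean
$\sigma^2_{\mathrm{MLE}}:=V/2$, and its $(1-\delta)$-quantile is of order
$V+\nu\ell$. The benchmark at confidence $1-\delta$ is therefore the
\emph{sub-Gaussian rate} $(V+\nu\ell)/n$. No estimator improves on its order,
even for Gaussian data~\cite{EME}. For finite $n$ and heavy tailed noise, the MLE
itself misses this rate: its excess risk can be of order $V/(n\delta)$ with
probability $\delta$, already when $x\equiv1$~\cite{Catoni}.

{\bf Assumptions.}
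The assumptions are those of~\cite{Jain17}. The matrix $\Sigma$ is finite, $x$ has
finite fourth moments, and for some known $\mu>0$ and $R^2$,
\begin{equation}\label{eq:assume}
H\succeq\mu\Id,\qquad \E[\|x\|^2xx^\top]\preceq R^2H .
\end{equation}
Put $\kappa:=R^2/\mu$. Since $H^2\preceq\E[(xx^\top)^2]$, we have $\|H\|\le R^2$
and $\kappa\ge1$.

\section{Statistical Risk Bounds}

Let $\rho_{\mathrm{misspec}}:=d\nu/V$, which lies in $[1,d]$. Theorem~1
of~\cite{Jain17} states that, for $\gamma<1/R^2$, the average of
$w_t,\dots,w_{n-1}$ has expected excess risk at most
\begin{equation}\label{eq:old}
\bigg(\sqrt{\tfrac12e^{-\gamma\mu t}R^2\|w_0-w^*\|^2}
+\sqrt{\Big(1+\frac{\gamma R^2}{1-\gamma R^2}\,\rho_{\mathrm{misspec}}\Big)
\frac{\sigma^2_{\mathrm{MLE}}}{n-t}}\,\bigg)^2 .
\end{equation}
At confidence $1-\delta$, this yields~\eqref{eq:old} divided by $\delta$. The
bound proved here is the following, with $A$ a universal constant:
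\[
\mathcal B(A):=A\,\exp\Big(-\frac{n}{A\kappa}\Big)\big(L(w_0)-L(w^*)\big)
+A\,\frac{V+\nu\ell}{n}.
\]

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, in each of the two cases below, a
single pass algorithm with inputs $n,\delta,R^2,\mu,w_0$ returns $\widehat w$
satisfying
\[
L(\widehat w)-L(w^*)\le\mathcal B(C)\qquad\text{with probability at least }1-\delta .
\]
\begin{enumerate}
\item[(a)] If $n\ge C\kappa\ell$, the algorithm stores $O(d\ell+\ell^2)$ numbers.
\item[(b)] If $n\ge C\kappa\ell^5\log(2\kappa\ell)$, it stores $O(d+\ell^2)$
numbers, including its random seed.
\end{enumerate}
In both cases the running time is $O(nd)+\kappa d\,\mathrm{poly}(\ell)$.
\end{theorem}

Here arithmetic is exact, and a symmetric eigenvalue problem of order $O(\ell)$ is
charged $\mathrm{poly}(\ell)$ time.

For the converse, an \emph{$S$-bit algorithm} keeps a state in $\{0,1\}^S$. The next
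state is any measurable function of the current state, the current sample, the
time and a random seed. The output is a function of the last state and the seed.
Neither computation nor the seed is charged for.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. Let $A\ge1$ and
$c=(CA)^{-80}$. Suppose $\min\{d,\ell\}\ge1/c$ and $n\ge(d+\ell)/c$, and take
$w_0=0$, $\mu=1/2$, $R^2=d+3$. If
\[
S\le c\,\min\{d,\ell\}^2,
\]
then for every $S$-bit algorithm there is a distribution
satisfying~\eqref{eq:assume} on which $L(\widehat w)-L(w^*)>\mathcal B(A)$ with
probability greater than $\delta$.
\end{theorem}

The variance term of Theorem~\ref{thm:upper} is of order
\[
\Big(1+\rho_{\mathrm{misspec}}\frac{\log(1/\delta)}{d}\Big)
\frac{\sigma^2_{\mathrm{MLE}}}{n}.
\]
So the factor $1/\delta$ is replaced by an additive logarithm, and
$\rho_{\mathrm{misspec}}$ appears only through
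$\rho_{\mathrm{misspec}}/d\le1$. The bias still contracts at rate $1/\kappa$. To
cancel $\rho_{\mathrm{misspec}}$ in~\eqref{eq:old}, that rate has to be lowered to
$1/(\rho_{\mathrm{misspec}}\kappa)$. The sample size in (a) has the right order.
Indeed, let $x=1$ with probability $1/\kappa$ and $x=0$ otherwise, and let
$y=\pm x$. With probability $(1-1/\kappa)^n$ the sample carries no information
about the sign.

The closest streaming result is that of Das et al.~\cite{Das}, which improves
on~\cite{Tsai} and covers general strongly convex losses. With $O(d)$ memory, it
bounds $\|\widehat w-w^*\|^2$ to leading order by
\[
\frac{\Tr(\Sigma)+\sqrt{\Tr(\Sigma)\|\Sigma\|}\,\log(\log(n)/\delta)}{\mu^2n}.
\]
For least squares, Theorem~\ref{thm:upper} gives $(V+\nu\ell)/(\mu n)$, which is at
most $(\Tr(\Sigma)+\|\Sigma\|\ell)/(\mu^2n)$. It needs no knowledge of the noise,
and part (b) uses $O(d)$ memory for all $\delta\ge e^{-\sqrt d}$. Among offline
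methods, Hsu and Sabato~\cite{HS} obtain $V\ell/n$. The procedures
of~\cite{LM20,EME} are sub-Gaussian but are not known to run in polynomial time.
The polynomial time methods of~\cite{CHKRT,Depersin} store the sample, and their
rates have $\nu d=\rho_{\mathrm{misspec}}V$ in place of $V$.

Theorem~\ref{thm:lower} shows that the restriction on $\delta$ for linear memory
is real. Order $d$ bits are needed just to name an accurate output. Hence, for
$\ell\le d$ and $n$ as in (b), the memory needed for the sub-Gaussian rate is of
order $d+\log^2(1/\delta)$, up to the difference between bits and stored numbers.
At $\delta=e^{-d}$, an algorithm with $d\,\mathrm{polylog}(d)$ bits misses the rate
by a factor $d^{\Omega(1)}$, however large $n$ is. Earlier memory lower bounds for
regression concern high accuracy~\cite{SSV}, and near linear memory suffices for
outlier robust estimation at larger sample sizes~\cite{DKPP}. We know of no earlier
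memory lower bound for sub-Gaussian estimation.

The constants in Theorem~\ref{thm:upper} are large, so the explicit constants
of~\eqref{eq:old} are not recovered. It also remains open whether the sample size
of (a) and the memory of (b) can be had together.

\section{Analysis}

Averaged SGD is first assembled into a \emph{block}, whose bias and variance are
controlled in every direction. Consecutive blocks form a Markov chain. Most states
of this chain are shown to lie close to $w^*$ in every direction, except with
exponentially small probability, and a spectral filter then locates $w^*$. This
gives (a). For (b), the filter is run on short sketches of the block outputs, and
its answer is lifted back to $\R^d$ online. The lower bound comes last.

The following parameters are used for the upper bound:
\[
\gamma:=\frac1{2R^2},\qquad m:=\lceil1000\kappa\rceil,\qquad
k:=\lceil10\ell\rceil,\qquad K:=100k .
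\]
Every operation described below reads fresh samples.

\subsection{The Bias-Variance Decomposition}

For a random matrix $M$, let
$\tn{M}^2:=\max\{\|\E[M^\top M]\|,\|\E[MM^\top]\|\}$. Then $\tn{\cdot}$ is a norm,
and it is submultiplicative on independent factors. If $\zeta$ is independent of
$M$ and $\Gamma=\E[\zeta\zeta^\top]$, then
\begin{equation}\label{eq:push}
\E\|M\zeta\|^2\le\tn{M}^2\,\Tr(\Gamma),\qquad
\|\E[M\zeta\zeta^\top M^\top]\|\le\tn{M}^2\,\|\Gamma\| .
\end{equation}

Given a vector $g$, averaged SGD for the linear system $Hz=g$ is
\[
z_0=0,\qquad z_j=z_{j-1}-\gamma(x_jx_j^\top z_{j-1}-g),\qquad
Gg:=\frac1m\sum_{j=0}^{m-1}z_j .
\]
This defines a random matrix $G$, which is never formed.

\begin{lemma}\label{lem:solver}
The matrix $\widetilde G:=H^{1/2}GH^{1/2}$ satisfies
$\tn{\widetilde G-\Id}\le1/12$.
\end{lemma}

\begin{proof}
Let $h=H^{-1}g$, scaled so that $\|h\|_H=1$. Put $Z_j=x_jx_j^\top-H$ and
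$f_j=z_j-h$, so that $f_j=f_{j-1}-\gamma(x_jx_j^\top f_{j-1}+Z_jh)$.
By~\eqref{eq:assume}, $\E\|Z_ju\|^2\le\E\|x_jx_j^\top u\|^2\le R^2\|u\|_H^2$ for
fixed $u$. Hence
\begin{align*}
\E\|f_j\|^2&\le\E\|f_{j-1}\|^2-2\gamma\E\|f_{j-1}\|_H^2
+2\gamma^2R^2\big(\E\|f_{j-1}\|_H^2+1\big)\\
&=\E\|f_{j-1}\|^2-\gamma\E\|f_{j-1}\|_H^2+\gamma .
\end{align*}
As $\|f_0\|^2\le1/\mu$, induction gives $\E\|f_j\|^2\le1/\mu$, and summation gives
$\sum_{j<m}\E\|f_j\|_H^2\le2\kappa+m\le2m$. So $\E\|z_m\|^2\le4/\mu$ and
$\sum_{j<m}\E\|z_j\|_H^2\le6m$. Summing the recursion for $z_j$,
\[
HGg-g=-\frac{z_m}{\gamma m}-\frac1m\sum_{j=1}^mZ_jz_{j-1}.
\]
The last sum is a martingale. Taking $H^{-1}$-norms,
\[
\big(\E\|Gg-h\|_H^2\big)^{1/2}\le\frac{4\kappa}m+\sqrt{\frac{6\kappa}m}\le\frac1{12}.
\]
This says that $\E[(\widetilde G-\Id)^\top(\widetilde G-\Id)]\preceq\Id/144$. With
$B_j=\Id-\gamma x_jx_j^\top$,
\[
G=\frac\gamma m\Big((m-1)\Id+\sum_{2\le i\le j\le m-1}B_j\cdots B_i\Big).
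\]
Reversing the order of $x_2,\dots,x_{m-1}$ turns $G$ into $G^\top$. The two have the
same law, which gives the transposed bound.
\end{proof}

A \emph{step} of size $N$ from a point $a$ averages $N$ stochastic gradients
$(a\cdot x-y)x$ to get $\bar g$, and moves to $a-G\bar g$. This is an averaged form
of the streaming SVRG update of~\cite{Frostig}. For $b\ge4m$, a \emph{block} of
length $b$ makes $J:=\lfloor b/(4m)\rfloor$ steps, of sizes
\[
N_j=m+\lfloor2^{j-J-2}b\rfloor,\qquad j=1,\dots,J.
\]
It reads at most $2Jm+b/2\le b$ samples and stores $O(1)$ vectors.

\begin{lemma}\label{lem:block}
A block of length $b$ started at $a$ returns $u$ with
\[
H^{1/2}(u-w^*)=MH^{1/2}(a-w^*)+\zeta,
\]
where $(M,\zeta)$ depends only on the samples of the block, and
\[
\tn{M}\le8^{-J},\qquad \E\|\zeta\|^2\le\frac{9V}b,\qquad
\|\E[\zeta\zeta^\top]\|\le\frac{9\nu}b .
\]
\end{lemma}

\begin{proof}
Consider step $j$. Let $W$ and $\xi$ be the averages of $H^{-1/2}xx^\top H^{-1/2}$
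and $H^{-1/2}(y-w^*\cdot x)x$ over its $N_j$ gradient samples. The step maps
$e=H^{1/2}(a-w^*)$ to $(\Id-\widetilde GW)e+\widetilde G\xi$, and $\widetilde G$ is
independent of $(W,\xi)$. By~\eqref{eq:assume},
$\E[(W-\Id)^2]\preceq(\kappa/N_j)\Id$. Therefore
\[
\tn{\Id-\widetilde GW}\le\tn{\Id-\widetilde G}+\tn{\widetilde G}\,\tn{\Id-W}
\le\frac1{12}+\frac{13}{12}\cdot\frac1{31}\le\frac18,
\]
which bounds $M$. The gradient at $w^*$ has mean zero, so
$\E[\xi\xi^\top]=H^{-1/2}\Sigma H^{-1/2}/N_j$. The noise $\widetilde G\xi$ is then
multiplied by the matrices of $J-j$ later steps, which are independent of it.
By~\eqref{eq:push} and Minkowski's inequality,
\[
(\E\|\zeta\|^2)^{1/2}\le\frac{13}{12}\sum_{j=1}^J8^{j-J}\sqrt{\frac{2^{J-j+2}V}{b}}
\le3\sqrt{\frac Vb}.
\]
For a unit vector $\theta$, the same computation bounds
$(\E(\theta\cdot\zeta)^2)^{1/2}$, with $\nu$ in place of $V$.
\end{proof}

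\subsection{Excursions of the Markov Chain}

Call points $p_1,\dots,p_K$ of a Euclidean space \emph{$r$-centered at $p^*$} if
there are $q_i\in[0,1]$ with
\[
\sum_iq_i\ge0.9K,\qquad
\sum_iq_i\langle\theta,p_i-p^*\rangle^2\le Kr^2\quad\text{for all unit }\theta .
\]
The second condition says that the matrix with columns $\sqrt{q_i}(p_i-p^*)$ has
norm at most $\sqrt K\,r$.

For independent points, the next lemma is a known form of the median of means
principle of~\cite{LM19}; see~\cite{DL,HLZ,DKP}. The proof uses Gaussian smoothing,
as in~\cite{CG}, together with a covering of the excursions of the chain by
disjoint intervals.

\begin{lemma}\label{lem:chain}
Let $(M_i,\zeta_i)$, $1\le i\le2K$, be i.i.d., with $\tn{M_i}\le\varrho:=8^{-4}$ and
$\E[\zeta_i\zeta_i^\top]=\Gamma$. Let $e_0=0$ and $e_i=M_ie_{i-1}+\zeta_i$. Fix a set
$I$ of $K$ indices. With probability at least $1-e^{-k}$, the points
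$(e_i)_{i\in I}$ are $r$-centered at $0$, where
$r^2=C(\|\Gamma\|+\Tr(\Gamma)/k)$.
\end{lemma}

\begin{proof}
Assume $\Gamma\neq0$. Expand $e_i=\sum_{j=0}^{i-1}\zeta_{i,j}$, where
$\zeta_{i,j}=M_i\cdots M_{i-j+1}\zeta_{i-j}$ depends only on the indices in
$[i-j,i]$. Let $\Gamma_j$ be its second moment matrix, and
$\bar\Gamma=\sum_j\varrho^{-j}\Gamma_j$. Then $\Gamma_j\preceq\varrho^j\bar\Gamma$.
By~\eqref{eq:push}, $\|\bar\Gamma\|\le2\|\Gamma\|$ and
$\Tr(\bar\Gamma)\le2\Tr(\Gamma)$. Set
\[
s^2=\frac{2\Tr(\bar\Gamma)+3K\|\bar\Gamma\|}{k},\qquad r_0^2=4000s^2,\qquad
N(g)=\#\{i\in I:|g\cdot e_i|>r_0\}.
\]

First fix $g$ with $g^\top\bar\Gamma g\le s^2$. Call the interval $[i-j,i]$
\emph{active} if $|g\cdot\zeta_{i,j}|>2^{-j-1}r_0$. By Chebyshev's inequality, this
has probability at most $4^{j+1}\varrho^j/4000\le1000^{-(j+1)}$. Each index counted
by $N(g)$ is the right endpoint of an active interval. Choosing such intervals
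greedily from right to left gives disjoint active intervals that cover all these
indices, so their total length is at least $N(g)$. Disjoint intervals are active
independently. A family of disjoint intervals assigns to each right endpoint either
nothing or a length. Summing over all families,
\[
\E\,e^{N(g)}\le\Big(1+\sum_{j\ge1}(e/1000)^j\Big)^{2K}\le e^k .
\]

Now draw $g\sim\cN(0,\Id/k)$ independently. By the tail bound for Gaussian quadratic
forms~\cite[Lemma~1]{LaM}, $g^\top\bar\Gamma g>s^2$ has probability at most $e^{-K}$.
Since $N\le K$, we get $\E\,\E_ge^{N(g)}\le1+e^k\le e^{2k}$. Thus, with probability
at least $1-e^{-k}$ over the chain, $\E_ge^{N(g)}\le e^{3k}$.

On this event, take any $\Theta\succeq0$ of trace one, and let
$g'\sim\cN(0,\Theta+\Id/k)$. The law of $g'$ has relative entropy at most $k/2$ with
respect to that of $g$. The Donsker--Varadhan inequality gives
\[
\E_{g'}N(g')\le k/2+\log\E_ge^{N(g)}\le4k .
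\]
If $e_i^\top\Theta e_i>4r_0^2$, then $|g'\cdot e_i|>r_0$ with probability at least
$1/2$. So at most $8k\le0.1K$ indices have this property. Giving them weight $0$, and
the rest weight $1$, yields an admissible $q$ with
$\sum_iq_ie_i^\top\Theta e_i\le4Kr_0^2$. This sum is bilinear in $(q,\Theta)$, and
both range over compact convex sets. By the minimax theorem, one $q$ works for all
$\Theta$.
\end{proof}

The center is found by the spectral filter of~\cite{DKKLMS}, in a form that does not
need to know $r$. Start with weights $\omega_i=1$, and write
$|\omega|=\sum_i\omega_i$. While $|\omega|\ge0.8K$, compute the weighted mean
$p_\omega$ and a top eigenpair $(\lambda_\omega,\theta)$ of the weighted covariance,
both under the probabilities $\omega_i/|\omega|$. Stop if $\lambda_\omega=0$.
Otherwise put $\tau_i=\langle\theta,p_i-p_\omega\rangle^2$ and multiply each
$\omega_i$ by $1-\tau_i/\max_{j:\omega_j>0}\tau_j$. At the end, return the computed
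$p_\omega$ with the smallest $\lambda_\omega$. Each pass sets a positive weight to
zero, so there are at most $K$ passes. The weights depend only on inner products
between differences of the points. The usual analysis is included for completeness.

\begin{lemma}\label{lem:filter}
If the points are $r$-centered at $p^*$, the filter returns a point within $2r$ of
$p^*$.
\end{lemma}

\begin{proof}
Let $|\omega|\ge0.8K$, and let $p'$ be the mean under the weights $q_i\omega_i$.
Under the probabilities $\omega_i/|\omega|$, the variable $q_i$ has mean
$1-\epsilon\ge7/8$ and variance at most $\epsilon(1-\epsilon)$. Its covariance with
$p_i$ is $(1-\epsilon)(p'-p_\omega)$. By Cauchy--Schwarz,
$\|p'-p_\omega\|^2\le\lambda_\omega\epsilon/(1-\epsilon)\le\lambda_\omega/7$. Also
$\|p'-p^*\|^2\le r^2/0.7$, because $\sum_iq_i\omega_i\ge0.7K$. So
$\lambda_\omega\le4r^2$ implies $\|p_\omega-p^*\|\le2r$.

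It remains to see that such an $\omega$ is reached. If $\lambda_\omega>4r^2$, then
\[
\sum_iq_i\omega_i\tau_i\le Kr^2+|\omega|\,\|p'-p_\omega\|^2
\le\Big(\frac5{16}+\frac17\Big)|\omega|\lambda_\omega\le\frac12\sum_i\omega_i\tau_i .
\]
While all passes are of this kind, the total weight removed is therefore at most
$2\sum_i(1-q_i)(1-\omega_i)\le0.2K$, and the loop continues. It cannot continue
forever.
\end{proof}

\subsection{Sketching and Lifting}

This subsection is needed only for (b). The filter has to work in the $H$-norm. The
matrix $H$ is unknown, and a block output will have been discarded before the next
one arrives. So each output is first mapped to a space where the $H$-norm is nearly
Euclidean, using a noiseless run of SGD.

\begin{lemma}\label{lem:whiten}
Let $0<\eta\le1/8$. There is a deterministic linear map $T$ with
\[
\tfrac16\|u\|_H^2\le\|Tu\|^2\le4\|u\|_H^2,
\]
and a procedure that, given $u$, produces $\widehat Tu$ with
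$\E\|\widehat Tu-Tu\|^2\le\eta^2\|u\|_H^2/64$. The procedure reads
$O(\kappa\eta^{-2}\log(\kappa/\eta))$ samples, stores $O(1)$ vectors, and emits
$\widehat Tu$ as $O(\log(\kappa/\eta))$ successive vectors of $\R^d$.
\end{lemma}

\begin{proof}
Let $Q\ge0$ be the least integer with $(Q+1)\kappa2^{-Q}\le\eta^2/64$, and let
$\gamma'=2^{-Q}/\mu$, so that $\gamma'R^2\le1$. Run $z_0=u$,
$z_j=(\Id-\gamma'x_jx_j^\top)z_{j-1}$, and set
\[
\widehat Tu=\Big(\frac{u-z_N}{\sqrt{\gamma'N}}\Big)_{N=1,2,4,\dots,2^Q},\qquad
Tu=\E[\widehat Tu].
\]
On an eigenvector of $H$ with eigenvalue $\lambda$, the matrix $T^\top T$ acts as
$\sum_N(1-(1-\gamma'\lambda)^N)^2/(\gamma'N)$. This is at most
$\sum_N\min\{\gamma'N\lambda^2,1/(\gamma'N)\}\le4\lambda$. Some $N$ has
$\gamma'\lambda N\in[1,2)$, and its term is at least $(1-1/e)^2\lambda/2\ge\lambda/6$.

The fluctuation $f_j=z_j-\E z_j$ satisfies
\[
f_j=(\Id-\gamma'x_jx_j^\top)f_{j-1}-\gamma'(x_jx_j^\top-H)\E z_{j-1}.
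\]
The two terms are orthogonal in $L^2$, since $f_{j-1}$ has mean zero and is
independent of $x_j$. As $\|\E z_{j-1}\|_H\le\|u\|_H$,
assumption~\eqref{eq:assume} gives
$\E\|f_j\|^2\le\E\|f_{j-1}\|^2+\gamma'^2R^2\|u\|_H^2$. Hence
$\E\|\widehat Tu-Tu\|^2\le(Q+1)\gamma'R^2\|u\|_H^2\le\eta^2\|u\|_H^2/64$.
\end{proof}

The dimension is then reduced in a standard way (compare~\cite{KMN,CNW}). Let
$p=2K+2$, and let $\Pi$ have $D=Cp$ rows, with $2p$-wise independent uniform entries
$\pm1/\sqrt D$. Such a matrix is generated by a random polynomial with $2p$
coefficients over a finite field, and only these coefficients are stored.

\begin{lemma}\label{lem:sketch}
Each of the following fails with probability at most $3^{-p}$.
\begin{enumerate}
\item[(i)] For a fixed subspace of dimension at most $p$, all its vectors satisfy
$\frac12\|u\|^2\le\|\Pi u\|^2\le2\|u\|^2$.
\item[(ii)] For a fixed $\Gamma\succeq0$,
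$\|\Pi\Gamma\Pi^\top\|\le4(\|\Gamma\|+\Tr(\Gamma)/p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For independent signs and a unit vector $u$, the Hanson--Wright inequality bounds the
$L^p$ norm of $\|\Pi u\|^2-1$ by $C(\sqrt{p/D}+p/D)$; see~\cite{KMN}. Since $p$ is
even, this norm is the same under $2p$-wise independence. Let $U$ have at most $p$
orthonormal columns. Using a $1/4$-net of at most $9^p$ points, the $L^p$ norm of
$\|U^\top\Pi^\top\Pi U-\Id\|$ is at most $18$ times that bound, and so at most $1/6$
when $D/p$ is a large constant. Markov's inequality gives (i).

For (ii), sort the eigenvalues of $\Gamma$ and split them into groups of $p$. Then
$\Gamma\preceq\sum_j\lambda_jU_jU_j^\top$, where $\lambda_j$ is the largest eigenvalue
in group $j$, and $\sum_j\lambda_j\le\|\Gamma\|+\Tr(\Gamma)/p$. Each $\|\Pi U_j\|^2$ has
$L^p$ norm at most $7/6$. Apply Minkowski's and Markov's inequalities.
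\end{proof}

Let $\eta=c_1/k$, with $c_1\le1$ a small universal constant. A \emph{round} from a
point $a$, with block length $b$, draws a new $\Pi$ and runs $2K$ blocks, each started
at $a$. Their outputs $u_1,\dots,u_{2K}$ are processed one at a time and then
discarded.
\begin{enumerate}
\item \emph{Sketch.} For each $i$, compute $K$ independent copies of
$\widehat T(u_i-a)$ and multiply each by $\Pi$ as it is emitted. Let $s_i\in\R^D$ be
the coordinatewise median of the results.
\item \emph{Filter.} Run the filter on $s_1,\dots,s_K$ to get $\widehat s\in\R^D$.
\item \emph{Lift.} Set $z_K=a$ and $\sigma_K=0$. For $i=K+1,\dots,2K$, set
\[
\sigma_i=(1-\alpha_i)\sigma_{i-1}+\alpha_is_i,\qquad
z_i=(1-\alpha_i)z_{i-1}+\alpha_iu_i,
\]
where $\alpha_i\in[0,1]$ minimizes $\|\sigma_i-\widehat s\|$. Return $z_{2K}$.
\end{enumerate}
The lift is Gilbert's nearest point iteration~\cite{Gilbert}, fed with random points.
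A round stores $O(d+k^2)$ numbers.

\begin{lemma}\label{lem:round}
Suppose $8^{-J}\le\eta$, and let $r_b^2=(\nu+V/k)/b$. With probability at least
$1-4e^{-k}$,
\[
\|z_{2K}-w^*\|_H\le Cr_b+\frac{\|a-w^*\|_H}{3\sqrt k}.
\]
\end{lemma}

\begin{proof}
Write $\Delta=\|a-w^*\|_H$, $r=r_b+\eta\Delta$, $\Phi=\Pi T$ and $s^*=\Phi(w^*-a)$. No
constant below depends on $c_1$. By Lemma~\ref{lem:block}, the i.i.d.\ vectors
$H^{1/2}(u_i-w^*)$ have a second moment matrix $\Gamma$ with
\begin{equation}\label{eq:Gamma}
\|\Gamma\|+\Tr(\Gamma)/k\lesssim r^2 .
\end{equation}

\emph{The sketches.} The $u_i$ and all the copies of $\widehat T(u_i-a)$ are
independent of $\Pi$. By Lemmas~\ref{lem:whiten} and~\ref{lem:sketch}, outside an event
of probability $(2K^2+2)3^{-p}\le e^{-k}$, three things hold. First,
\begin{equation}\label{eq:embed}
\tfrac14\|u\|_H\le\|\Phi u\|\le4\|u\|_H
\quad\text{on the span of $a-w^*$ and the $u_i-w^*$.}
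\end{equation}
Second, $\Pi$ at most doubles the squared error of every copy. Third, given $\Pi$, the
second moment matrix of $\Phi(u_i-w^*)$ has norm at most $Cr^2$.

Given $u_i$, a copy has squared error at most $\eta^2\|u_i-a\|_H^2/8$ with probability at
least $7/8$. Call such a copy accurate. By Hoeffding's inequality, outside an event of
probability $2Ke^{-K/32}\le e^{-k}$, every $i$ has at least $3K/4$ accurate copies. In each
coordinate of $\R^D$, at least $K/4$ accurate copies then err by as much as the median
does. Summing squares over the coordinates,
\begin{equation}\label{eq:err}
\epsilon_i:=s_i-\Phi(u_i-a)\quad\text{satisfies}\quad
\|\epsilon_i\|\le\eta\|u_i-a\|_H .
\end{equation}

\emph{The filter.} Apply Lemma~\ref{lem:chain} with $M_i=0$. With probability at least
$1-e^{-k}$, the points $u_1,\dots,u_K$ are $Cr$-centered at $w^*$ in the $H$-norm, with
weights $q_i$, say. In particular $q_i\|u_i-w^*\|_H^2\lesssim Kr^2$. So
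\[
\sum_{i\le K}q_i\|\epsilon_i\|^2\lesssim\eta^2K^2r^2+\eta^2K\Delta^2\lesssim Kr^2 .
\]
Since $s_i-s^*=\Phi(u_i-w^*)+\epsilon_i$, this and~\eqref{eq:embed} show that
$s_1,\dots,s_K$ are $Cr$-centered at $s^*$. By Lemma~\ref{lem:filter},
$\|\widehat s-s^*\|\lesssim r$, and hence $\|\widehat s\|\lesssim\Delta+r$.

\emph{The lift approaches $\widehat s$.} Write $\sigma_i-\widehat s=t_i\theta_i$, with
$t_i\ge0$ and $\|\theta_i\|=1$. The $t_i$ are nonincreasing. Call $i>K$ \emph{good} if
\[
\|u_i-w^*\|_H\le C\sqrt K\,r\qquad\text{and}\qquad
\theta_{i-1}\cdot\Phi(u_i-w^*)\le Cr .
\]
Condition on a $\Pi$ with the third property above. By~\eqref{eq:Gamma} and Chebyshev's
inequality, $i$ is good with probability at least $3/4$ given the past. By Azuma's
inequality, at least $K/2$ indices are good, except with probability
$e^{-K/8}\le e^{-k}$.

Assume from now on that none of the four exceptional events occurs. Then there is
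$\bar r\lesssim r$ such that every good $i$ has
$\|s_i-\widehat s\|\le\sqrt K\,\bar r$ and $\theta_{i-1}\cdot(s_i-\widehat s)\le\bar r$.
From the first good index on, $t_i\le\sqrt K\,\bar r$. At a later good index with
$t:=t_{i-1}>2\bar r$, every $\alpha\in[0,1]$ gives
\[
t_i^2\le t^2-2\alpha(t^2-t\bar r)+4\alpha^2K\bar r^2
\le t^2-\alpha t^2+4\alpha^2K\bar r^2 .
\]
The choice $\alpha=t^2/(8K\bar r^2)$ yields $t_i^2\le t^2-t^4/(16K\bar r^2)$, and so
$t_i^{-2}\ge t^{-2}+1/(16K\bar r^2)$. There are at least $K/4$ later good indices.
Therefore $t_{2K}\le8\bar r$.

\emph{The lift stays close to its sketch.} Unrolling the recursion,
$\sigma_{2K}-\Phi(z_{2K}-a)=\sum_{i>K}\beta_i\epsilon_i$, where
$0\le\beta_i\le\alpha_i$ and $\sum_i\beta_i\le1$. By~\eqref{eq:embed}, \eqref{eq:err} and
$\eta\le1/8$, we have $\|\epsilon_i\|\le8\eta\|s_i\|$ for every $i$, good or not. Since
$\sigma_i$ is the projection of $\widehat s$ on a segment containing $\sigma_{i-1}$,
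$\|\sigma_i-\sigma_{i-1}\|^2\le t_{i-1}^2-t_i^2$. Also $t_K=\|\widehat s\|$ and
$\|\sigma_i\|\le2\|\widehat s\|$. Hence
\[
\sum_i\beta_i\|s_i\|\le\sum_i\|\sigma_i-\sigma_{i-1}\|+\sum_i\beta_i\|\sigma_{i-1}\|
\le(\sqrt K+2)\|\widehat s\| .
\]
Combining the estimates, and using~\eqref{eq:embed} once more,
\[
\|z_{2K}-w^*\|_H\le4\|\Phi(z_{2K}-a)-s^*\|
\lesssim\eta\sqrt K(\Delta+r)+r\lesssim r_b+\frac{c_1\Delta}{\sqrt k}.
\]
A small enough $c_1$ gives the claim.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:upper}}

Recall that $L(w)-L(w^*)=\frac12\|w-w^*\|_H^2$, and write $\Delta_0=\|w_0-w^*\|_H$.

\begin{proof}[Proof of (a)]
Let $b=\lfloor n/(3K)\rfloor$. The assumption on $n$ ensures $J\ge4$ and
$JK\ge n/(C\kappa)$. Run $2K$ blocks from $u_0=w_0$, starting block $i$ at the output
$u_{i-1}$ of the previous one, and store $u_{K+1},\dots,u_{2K}$. With $km$ more samples,
accumulate the Gram matrix of the stored vectors $u_i-u_{2K}$ in the inner product
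\[
\widehat H=\frac1{km}\sum_tx_tx_t^\top\,1\{\|x_t\|^2\le2R^2\}.
\]
Return the output of the filter on the stored points, in this inner product. At most
$2Kb+km\le n$ samples are read. Only the last $km$ cost more than $O(d)$ time, and the
memory is $O(dK+K^2)$.

By Lemma~\ref{lem:block}, $H^{1/2}(u_i-w^*)$ is the sum of a bias term
$M_i\cdots M_1H^{1/2}(w_0-w^*)$ and a chain $e_i$ as in Lemma~\ref{lem:chain}. The squared
norms of the bias terms with $i>K$ have total expectation at most $64^{-JK}\Delta_0^2$. So
their total is at most $8^{-JK}\Delta_0^2$, except with probability $8^{-JK}\le e^{-k}$. By
Lemma~\ref{lem:chain}, with probability at least $1-2e^{-k}$ the stored points are
$r$-centered at $w^*$ in the $H$-norm, where
\[
r^2\lesssim8^{-JK}\Delta_0^2+\frac{\nu+V/k}b
\lesssim e^{-n/(C\kappa)}\Delta_0^2+\frac{V+\nu\ell}n .
\]

It remains to compare $\widehat H$ with $H$ on the span $U$ of the $u_i-w^*$, $i>K$.
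By~\eqref{eq:assume},
\[
\E[xx^\top1\{\|x\|^2>2R^2\}]\preceq\frac{\E[\|x\|^2xx^\top]}{2R^2}\preceq\frac H2 .
\]
In an $H$-orthonormal basis of $U$, the terms $x_tx_t^\top1\{\|x_t\|^2\le2R^2\}$ thus have
norm at most $2\kappa$ and mean between $\Id/2$ and $\Id$. The matrix Chernoff
bound~\cite[Theorem~1.1]{Tropp} says that a sum $Y$ of independent positive semidefinite
matrices of order at most $K$ and norm at most $B$ satisfies
$\frac12\lambda_{\min}(\E Y)\Id\preceq Y\preceq2\lambda_{\max}(\E Y)\Id$, except with
probability $2K\exp(-\lambda_{\min}(\E Y)/(8B))$. So $H/4\preceq\widehat H\preceq2H$ on $U$,
except with probability $2Ke^{-km/(32\kappa)}\le e^{-k}$.

The stored points are then $\sqrt2\,r$-centered at $w^*$ in the $\widehat H$-norm, and
Lemma~\ref{lem:filter} gives $\|\widehat w-w^*\|_H\le4\sqrt2\,r$. The total failure
probability is at most $3e^{-k}\le\delta$.
\end{proof}

\begin{proof}[Proof of (b)]
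Run one block of length $\lfloor n/3\rfloor$ from $w_0$. Follow it by $k$ rounds with block
length $b'=\lfloor n/(12Kk)\rfloor$, and then one round with block length
$b=\lfloor n/(12K)\rfloor$. Each round starts from the previous output. The blocks read at
most $2n/3$ samples. The sketches read $O(\kappa k^5\log(\kappa k))$ samples, which is at
most $n/3$ by assumption. The assumption also gives $8^{-J}\le\eta$ in every round.
Applying $\Pi$ takes $d\,\mathrm{poly}(k)\log(2\kappa)$ time in all.

Let $\Delta_j$ be the error in the $H$-norm at the start of round $j$. By
Lemma~\ref{lem:block} and Markov's inequality, with probability at least $1-e^{-k}$,
\[
\Delta_1^2\lesssim e^k\big(e^{-n/(C\kappa)}\Delta_0^2+V/n\big).
\]
Apply Lemma~\ref{lem:round} to each round, conditionally on its starting point. This gives
$\Delta_{k+1}\le Cr_{b'}+3^{-k}\Delta_1$, and then
\[
\|\widehat w-w^*\|_H^2\lesssim r_b^2+\frac{r_{b'}^2}k+9^{-k}\Delta_1^2
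\lesssim e^{-n/(C\kappa)}\Delta_0^2+\frac{V+\nu\ell}n .
\]
The total failure probability is at most $(4k+5)e^{-k}\le\delta$.
\end{proof}

\subsection{What a Small Memory Retains}

The idea of the lower bound is that, with probability above $\delta$, a few extra outliers
cancel the signal in the sample mean. The signal is then visible only in higher moments, and
a small memory overlooks it too often. Hiding a direction by matching moments goes back
to~\cite{DKS}. The proof of the next lemma combines a second moment bound with concentration,
a device of Frieze~\cite{Frieze}. Notation introduced from here on is local to the lower
bound.

Fix $a\ge4$. Let $s$ equal $-a$ with probability $1/(a+1)$, and $1$ otherwise. Then
$\E s=0$ and $\E s^2=a$. For a unit vector $v\in\R^p$, let $Q_v$ be the law of $sv+g$, where
$g$ is independent of $s$ and has law $Q_0:=\cN(0,\Id_p)$.

One published inequality is needed, the entropy form of the geometric Brascamp--Lieb
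inequality~\cite{Lehec}. Let $\phi$ be a standard Gaussian measure, and let $P_j$ be
orthogonal projections with $\sum_jc_jP_j=\Id$, where $c_j\ge0$. Then every probability
measure $\pi$ satisfies
\begin{equation}\label{eq:BL}
\sum_jc_j\,\KL(P_j\pi\,\|\,P_j\phi)\le\KL(\pi\,\|\,\phi),
\end{equation}
where $P_j\pi$ is the image measure. The same holds when $\sum_jc_jP_j\preceq\Id$, since the
sum can be completed with rank one projections.

\begin{lemma}\label{lem:memory}
Let $p\ge a^{40}$ and $h=\lfloor p/(2a^{14})\rfloor$. Let $F$ be a function of $h$ points of
$\R^p$ that takes at most $2^S$ values, where $S\le a^{-40}p^2$. For $v$ uniform on the
sphere,
\[
\E_v\,\KL\big(\text{law of $F$ under $Q_0^{\otimes h}$}\ \big\|\
\text{law of $F$ under $Q_v^{\otimes h}$}\big)\lesssim\frac ha .
\]
\end{lemma}

\begin{proof}
Put $\tau=a^{-12}$. Let $X\in\R^{h\times p}$ be standard Gaussian, and now let $s\in\R^h$ be
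an independent vector of i.i.d.\ copies of the variable above. For a value $f$ of $F=F(X)$,
the ratio of its probabilities under $Q_v^{\otimes h}$ and $Q_0^{\otimes h}$ is
\[
\Lambda(v,f)=\E\big[\exp(s^\top Xv-\|s\|^2/2)\,\big|\,F=f\big].
\]
The quantity to bound is $\E[-\log\Lambda(v,F)]$. Jensen's inequality in $s$ shows that
always $\Lambda\ge e^{-ah/2}$.

\emph{A random combination of the rows is nearly forgotten.} Let $\xi=X^\top s/\|s\|$, which
is standard Gaussian given $s$. Let $\psi_{f,s}$ be its density with respect to $Q_0$, given
$s$ and $F=f$. Since $\|s\|^2\ge h$, we have $\E[ss^\top/\|s\|^2]\preceq(a/h)\Id$.
Apply~\eqref{eq:BL} to the projections $X\mapsto ss^\top X/\|s\|^2$ and to the law of $X$
given $F=f$, whose relative entropy is $-\log\Pr(F=f)$. Averaging over $f$,
\[
\E\log\psi_{F,s}(\xi)\le\frac{aS}h\le\tau^2p .
\]
The negative part of $\log\psi_{F,s}(\xi)$ has mean at most $1$. By Markov's and Chebyshev's
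inequalities, the event
\[
\cG=\big\{\psi_{F,s}(\xi)\le e^{\tau p},\ \ |\|\xi\|^2-p|\le\tau p\big\}
\]
fails with probability at most $\tau+1/(\tau p)+2/(\tau^2p)\le2\tau$. The values $f$ with
$\Pr(\cG\mid F=f)<1/2$ thus have total probability at most $4\tau$. They contribute at most
$2\tau ah\le h/a$.

\emph{A second moment bound.} Fix any other value $f$, and let $\pi$ be the law of $(s,\xi)$
given $F=f$ and $\cG$. Under $\pi$, the vector $\xi$ has density at most $2e^{\tau p}$ with
respect to $Q_0$. The vector $Y=\|s\|\xi/\sqrt p$ satisfies
\[
\|Y\|^2\le2a^2h\le\tau p,\qquad \|s\|^2\le\|Y\|^2+\tau a^2h .
\]
Define $Z(g)=\E_\pi\exp(Y\cdot g-\|Y\|^2/2)$. As $s^\top Xv=Y\cdot\sqrt p\,v$,
\begin{equation}\label{eq:LZ}
\Lambda(v,f)\ge\tfrac12e^{-\tau a^2h/2}\,Z(\sqrt p\,v).
\end{equation}
For $g\sim Q_0$, we have $\E Z(g)=1$ and $\E Z(g)^2=\E\exp(Y\cdot Y')$, where a prime marks an
independent draw from $\pi$. Since $\|\xi'\|^2\le2p$, the event
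$\xi\cdot\xi'>3\sqrt\tau\,p$ has probability at most
$2e^{\tau p}e^{-9\tau p/4}\le2e^{-\tau p}$. On this event $Y\cdot Y'\le\tau p$. Off it,
$Y\cdot Y'\le3\sqrt\tau\,a^2h=3h/a^4$. Hence $\E Z(g)^2\le3e^{3h/a^4}$, and the Paley--Zygmund
inequality gives
\[
\Pr(Z(g)\ge1/2)\ge e^{-3h/a^4}/12 .
\]

\emph{Concentration.} The function $\log Z$ is Lipschitz with constant $a\sqrt{2h}$, so it
exceeds its mean by $t$ with probability at most $\exp(-t^2/(4a^2h))$. Comparing with the last
display, and using $h\ge a^4$,
\[
\E\log Z(g)\ge-\log2-2a\sqrt{h\,(3h/a^4+\log12)}\ge-Ch/a .
\]
Replacing $g$ by $\sqrt p\,g/\|g\|$ changes this mean by at most
$a\sqrt{2h}\;\E|\|g\|-\sqrt p|\le2a\sqrt h\le2h/a$. Now~\eqref{eq:LZ} gives
$\E_v[-\log\Lambda(v,f)]\lesssim h/a$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:lower}}

\begin{proof}
Set
\[
p=\min\{d,\lfloor\ell\rfloor\},\qquad D=2000A,\qquad a=(C_1D)^2,\qquad
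\epsilon=\frac{D\ell}n,
\]
where $C_1$ is a large universal constant. When the constant in the theorem is large enough,
its hypotheses give $p\ge a^{40}$, $S\le a^{-40}p^2$, $\epsilon\le1/(13+a^2)$ and
$\epsilon d\le\ell$.

\emph{The instances.} Let $s'$ equal $-a$ with probability $1/(a+1)^2$, and $1$ otherwise. Then
$\E s'\in[1/2,1]$, $\E s'^2\le2$ and $\E s'^4\le1+a^2$. Identify $\R^p$ with the first $p$
coordinates of $\R^d$. For a unit vector $v\in\R^p$, let $P_v$ be the law of $s'v+g$ with
$g\sim Q_0$. With probability $\epsilon$, a sample is \emph{informative}: $y=1$ and
$x\sim P_v$. Otherwise $y=0$ and $x\sim\cN(0,\Id_d)$.

Choose an orthonormal basis that starts with $v$ and whose first $p$ vectors span $\R^p$. By sign
symmetry, $H$, $\Sigma$ and $\E[\|x\|^2xx^\top]$ are diagonal in this basis. The entries of $H$
are $1+\epsilon\E s'^2$ along $v$, then $1$ on the rest of $\R^p$, and $1-\epsilon$ elsewhere.
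Moreover $\E(v\cdot x)^4\le3+\epsilon(13+a^2)\le4$. Comparing diagonal entries
gives~\eqref{eq:assume} with $\mu=1/2$ and $R^2=d+3$. The minimizer is
\[
w^*=\frac{\epsilon\,\E s'}{1+\epsilon\,\E s'^2}\,v,\qquad\text{so}\qquad
\frac\epsilon4\le\|w^*\|\le\epsilon\quad\text{and}\quad
L(0)-L(w^*)\ge\frac{\epsilon^2}{32}.
\]
Next,
\[
\Sigma\preceq2\E[y^2xx^\top]+2\epsilon^2\E[(v\cdot x)^2xx^\top]
\preceq(6\epsilon+8\epsilon^2)\Id\preceq7\epsilon\Id,
\]
and the last $d-p$ entries of $H^{-1}\Sigma$ equal $\|w^*\|^2$. So $\nu\le7\epsilon$ and
$V\le7\epsilon p+\epsilon^2d\le8\epsilon\ell$. The variance term of $\mathcal B(A)$ is thus at most
$15A\epsilon^2/D\le\epsilon^2/128$. Also $Ae^{-n/(A\kappa)}\le1/4$, because $n\ge d/c$ and
$\kappa\le4d$. Therefore
\[
\mathcal B(A)\le\tfrac12\big(L(0)-L(w^*)\big).
\]
On the event $E=\{\widehat w\cdot v\le0\}$ we have $L(\widehat w)\ge L(0)$. It suffices to show that
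$\Pr(E)>\delta$ when $v$ is uniformly random.

\emph{Three laws for the stream.} Condition on the seed, on the positions of the informative samples,
and on all the other samples. These are independent of $v$. With probability at least $1/2$, the number
$N$ of informative samples is at most $2D\ell$; assume so. What remains is a deterministic $S$-bit
algorithm that reads $N$ points of $\R^p$. Let $\mathbb P$, $\mathbb Q$ and $\mathbb Q_0$ be the joint
laws of $v$ and these points when the points are drawn from $P_v$, $Q_v$ and $Q_0$ respectively. Under
$\mathbb Q_0$ the output is independent of $v$, so $\mathbb Q_0(E)\ge1/2$.

Split the points into groups of $h$, padding the last group with ignored points, and record the state
after each group. Given the previous record, the next is a function to which Lemma~\ref{lem:memory}
applies. Under $\mathbb Q_0$, the previous record is independent of $v$. By the chain rule, the law of $v$
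and the records under $\mathbb Q_0$ has relative entropy at most $C(N+h)/a\le CD\ell/a$ with respect to
their law under $\mathbb Q$. These variables determine $E$. By data processing, the relative entropy is at
least $\mathbb Q_0(E)\log(1/\mathbb Q(E))-\log2$. Hence
\[
\mathbb Q(E)\ge\tfrac14\exp(-CD\ell/a).
\]

Finally, compare the laws of $s$ and $s'$. Their ratio is at most $1$ at the point $1$, and equals $a+1$ at
the point $-a$. Its moment of order $3/2$ under the law of $s'$ is therefore at most $1+a^{-1/2}$.
H\"older's inequality, applied to the $N$ shift variables, gives
$\mathbb Q(E)\le(1+a^{-1/2})^{2N/3}\,\mathbb P(E)^{1/3}$. So, for $C_1$ large,
\[
\mathbb P(E)\ge\frac1{64}\exp\Big(-\frac{CD\ell}a-\frac{4D\ell}{\sqrt a}\Big)\ge\frac{e^{-\ell/2}}{64}.
\]
Removing the conditioning, $\Pr(E)\ge e^{-\ell/2}/128$, which exceeds $\delta=e^{-\ell}$ since
$\ell\ge10$. Some fixed $v$ does at least as badly as the average.
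\end{proof}

\end{document}
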